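# A Short Proof of the Conditional Replica-Capacity Optimality of OAMP in Coded Large Unitarily Invariant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liang and Ping showed that orthogonal approximate message passing (OAMP) with matched coding reaches the replica constrained capacity of a large unitarily invariant system (LUIS), for any signal distribution. Their theorem assumes that the un-coded state evolution has a unique fixed point and that state evolution remains valid with a decoder in the loop. This paper gives a short, self-contained proof under the same assumptions. The transfer function of the linear step is a rescaled R-transform. We cut the region under the matched curve at the fixed point and integrate the two parts along different axes, which gives the replica formula term by term. The argument needs no log-determinant and no differentiation in the channel parameters. Its only substantial external tool is the I-MMSE identity.

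## I. Introduction

Consider the linear system
$$\boldsymbol y=\boldsymbol A\boldsymbol x+\boldsymbol n,\tag{1}$$
where $\boldsymbol A\in\mathbb C^{M\times N}$ is known to the receiver, $\boldsymbol n$ is Gaussian noise, and $\boldsymbol x$ is a codeword whose symbols have a prescribed distribution $P_X$. The question is how much rate an iterative receiver can support.

Approximate message passing (AMP) [3] is designed for matrices with independent Gaussian entries. OAMP [4] and the equivalent vector AMP [5] cover right-unitarily invariant matrices. For un-coded signals, their mean squared error (MSE) obeys a scalar recursion called state evolution (SE) [5], [6]. The replica method predicts the mutual information of (1) [7], [8], and the prediction is proved for certain matrix ensembles in [9].

The achievable rate of coded AMP was determined in [10]. Liu, Liang and Ping [1] then treated OAMP. Assuming a unique fixed point and a valid coded SE, they showed that matched codes bring its rate to the replica capacity. This conclusion has since been carried over to other receivers and to random multiplexing [11].

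This paper reproves the two theorems of [1]. There, the area under the matched curve is expressed through a log-determinant and equated with the replica capacity. The R-transform integral in the replica formula is recognized as an area afterwards, as a consequence. We reverse this order. That integral is an area by the definition of the R-transform, and starting from this fact reduces the capacity identity to the single display (11). The log-determinant becomes a by-product on which nothing else depends. This comparison refers to the development in [1]; we were unable to consult the detailed proofs in its full version [2].

The individual ingredients are known, and the contribution is the short route through them.

- The receiver structure and the matched curve are from [1].
- Ma and Ping [4, Theorem 3] expressed the OAMP fixed point through the R-transform. Yang et al. [12, (27) and (32)] record this relation along the whole transfer curve, together with its end point. Monotonicity of the R-transform is standard; see, e.g., [13].
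- Integrating along the other axis is the equality case of Young's inequality. The corresponding Legendre transform of the integrated R-transform appears in Reeves [14].
- The reading of code rate as an MSE area is due to Bhattad and Narayanan [15].

Everything we need from this list is proved below.

## II. System Model and Preliminaries

In (1), let $\boldsymbol n\sim\mathcal{CN}(\boldsymbol 0,snr^{-1}\boldsymbol I)$ and let $\boldsymbol A$ be right-unitarily invariant. We let $M,N\to\infty$ with $\beta=N/M$ fixed. The symbol $x\sim P_X$ is non-constant with $\mathrm E|x|^2=1$, and is otherwise arbitrary. Logarithms are natural.

The eigenvalue distribution of $\boldsymbol A^{\rm H}\boldsymbol A$ converges to the law of a random variable $\lambda\ge0$, normalized by $\frac1N\mathrm{tr}(\boldsymbol A^{\rm H}\boldsymbol A)\to\mathrm E\lambda=1$. We take $\lambda$ non-constant, since otherwise the inverse function in the statements of [1] does not exist. Section VI comments on the constant case.

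**Lemma 1 (I-MMSE [16]).** *Let $\boldsymbol x\in\mathbb C^N$ have finite power, and let $\boldsymbol z\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I)$ be independent of it. The minimum MSE (MMSE)*
$$m(\rho)=\tfrac1N\mathrm E\big\|\boldsymbol x-\mathrm E\{\boldsymbol x\mid\sqrt\rho\,\boldsymbol x+\boldsymbol z\}\big\|^2$$
*is continuous and non-increasing for $\rho>0$, and*
$$\tfrac1N I(\boldsymbol x;\sqrt\rho\,\boldsymbol x+\boldsymbol z)=\int_0^\rho m(r)\,dr.$$

Write $\phi_{\mathcal S}$ for the MMSE function of the single symbol $x$. It satisfies
$$0<\phi_{\mathcal S}(\rho)\le\frac1{1+\rho}.\tag{2}$$
The upper bound is the MSE of a linear estimator. The lower bound holds because the Gaussian likelihood is positive, so the posterior is never a point mass.

The R-transform $\mathcal R$ of $\lambda$ is defined [17] by
$$\mathcal R(-u)=\frac1u-t\qquad\text{when}\qquad u=\mathrm E\frac1{t+\lambda},\quad t>0.\tag{3}$$
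Suppose that the equations
$$v^*=\phi_{\mathcal S}(\rho^*),\qquad\rho^*=snr\,\mathcal R(-snr\,v^*)\tag{4}$$
have a unique solution. The *replica constrained capacity* is then
$$C^{\rm Rep}_{\rm LUIS}=I(x;\sqrt{\rho^*}x+z)+\int_0^{snr\,v^*}\mathcal R(-u)\,du-\rho^*v^*.\tag{5}$$
Allowing $t\le0$ in (3) adds no solution to (4), because (2) forces $1/v^*-\rho^*>0$.

## III. Orthogonal AMP (OAMP)

OAMP alternates between a linear MMSE estimator and a posterior-mean estimator for the constellation or the code. If the input of the linear estimator has error variance $1/s$, its output has MSE
$$g(s)=\mathrm E\frac1{s+snr\,\lambda},\qquad s>0.$$
This function decreases continuously and strictly from $\bar v=g(0^+)\in(0,\infty]$ to $0$.

After orthogonalization, the output has signal-to-noise ratio (SNR) $1/g(s)-s$. The transfer function $\eta$, denoted $\eta_{\rm SE}$ in [1], expresses this SNR in terms of the MSE:
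$$\eta\big(g(s)\big)=\frac1{g(s)}-s.\tag{6}$$

We set $\eta(0)=snr$. If $\bar v<\infty$, we also set $\eta(v)=1/v$ for $v\ge\bar v$, which corresponds to $s=0$. By (2), these added points $(\rho,v)=(1/v,v)$ lie strictly above the graph of $\phi_{\mathcal S}$. They therefore affect neither the fixed points nor the matched curve below.

**Lemma 2 (Linear Transfer Function).** *The function $\eta$ is a continuous, strictly decreasing bijection from $[0,\infty)$ onto $(0,snr]$, and*
$$\eta(v)=snr\,\mathcal R(-snr\,v),\qquad0<v<\bar v.\tag{7}$$

*Proof.* Taking $t=s/snr$ in (3) gives $u=snr\,g(s)$, so (7) is a restatement of (6).

Put $w=s/(s+snr\,\lambda)\in(0,1]$. This variable is non-constant and tends to $1$ as $s\to\infty$. Hence
$$\frac d{ds}\Big(\frac1{g(s)}-s\Big)=\frac{\mathrm E\,w^2}{(\mathrm E\,w)^2}-1>0,\qquad\frac1{g(s)}-s=snr\,\frac{\mathrm E\{\lambda w\}}{\mathrm E\,w}\ \xrightarrow[s\to\infty]{}\ snr,$$
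where the limit uses dominated convergence. Since $g$ decreases to $0$, the function $\eta$ is positive, strictly decreasing on $[0,\bar v)$, and continuous at $0$. Letting $s\downarrow0$ in (6) gives continuity at a finite $\bar v$. Finally, $\eta(v)\le1/v\to0$ as $v\to\infty$. ∎

We extend the inverse function by $\eta^{-1}(0)=\infty$ and $\eta^{-1}(\rho)=0$ for $\rho>snr$.

## IV. Area Properties of LUIS

**Assumption 1 (Unique Fixed Point).** The equation
$$\phi_{\mathcal S}(\rho)=\eta^{-1}(\rho)\tag{8}$$
has a single positive solution $\rho^*$.

Put $v^*=\phi_{\mathcal S}(\rho^*)$. By (2), we have $v^*>0$ and $\rho^*v^*<1$, so $\rho^*<snr$ and $v^*<\bar v$. By (7), the pair $(\rho^*,v^*)$ is then the unique solution of (4).

The *matched curve* is
$$\phi^*(\rho)=\min\{\phi_{\mathcal S}(\rho),\ \eta^{-1}(\rho)\}.\tag{9}$$

**Theorem 1 (Area and Capacity).** *Under Assumption 1,*
$$\int_0^{snr}\phi^*(\rho)\,d\rho=C^{\rm Rep}_{\rm LUIS}.\tag{10}$$

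*Proof.* The difference $\phi_{\mathcal S}-\eta^{-1}$ is continuous on $(0,snr]$, negative near $0$, positive at $snr$, and zero only at $\rho^*$. Thus $\phi^*$ equals $\phi_{\mathcal S}$ to the left of $\rho^*$ and $\eta^{-1}$ to the right.

Since $\eta$ is decreasing, the region under the right-hand part is
$$\{(\rho,v):\ 0<v<v^*,\ \ \rho^*<\rho<\eta(v)\}.$$
Integrate the left-hand part in $\rho$ and the right-hand part in $v$:
$$\begin{aligned}\int_0^{snr}\phi^*(\rho)\,d\rho&=\int_0^{\rho^*}\phi_{\mathcal S}(\rho)\,d\rho+\int_0^{v^*}\big(\eta(v)-\rho^*\big)\,dv\\&=I(x;\sqrt{\rho^*}x+z)+\int_0^{snr\,v^*}\mathcal R(-u)\,du-\rho^*v^*.\end{aligned}\tag{11}$$
The second line uses Lemma 1, and (7) with $u=snr\,v$. It is exactly (5). ∎

Two further properties follow. Neither is needed for capacity optimality.

- **Log-determinant form.** Let $s^*=1/v^*-\rho^*$, so that $g(s^*)=v^*$. Define
$$L(s)=\log g(s)+\mathrm E\log(s+snr\,\lambda).$$
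Then $L(s)=\log\big(sg(s)\big)+\mathrm E\log(1+snr\,\lambda/s)\to0$ as $s\to\infty$. Under the substitution $\rho=1/g(s)-s$, we have
$$\eta^{-1}(\rho)\,d\rho=-\big(g'/g+g\big)\,ds=-dL.$$
The right-hand part therefore has area $L(s^*)$, and under Assumption 1,
$$C^{\rm Rep}_{\rm LUIS}=\int_0^{\rho^*}\phi_{\mathcal S}(\rho)\,d\rho+\log v^*+\mathrm E\log(s^*+snr\,\lambda).\tag{12}$$
The last term is the limit of $\frac1N\log\det(s^*\boldsymbol I+snr\,\boldsymbol A^{\rm H}\boldsymbol A)$. This recovers the expression in [1, Theorem 1].

- **Role of uniqueness.** Assumption 1 served only to decide which curve is lower. At any solution $\rho^*$ of (8), the same computation shows that the right side of (5) equals $\int_0^{\rho^*}\phi_{\mathcal S}+\int_{\rho^*}^{snr}\eta^{-1}$. This is at least $\int_0^{snr}\phi^*$. Equality holds exactly when $\phi_{\mathcal S}\le\eta^{-1}$ to the left of $\rho^*$ and $\phi_{\mathcal S}\ge\eta^{-1}$ to the right.

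## V. Achievable Rates of OAMP in Coded LUIS

By a *code* we mean a sequence of codebooks $\mathcal C_N\subset\mathbb C^N$ of rates $R_N=\frac1N\log|\mathcal C_N|$. The vector $\boldsymbol x$ is uniform on $\mathcal C_N$, and each $x_i$ has distribution $P_X$. To accommodate continuous $P_X$, the codebook may be drawn at random with a fixed size. In that case, MMSEs and information quantities for the code are conditioned on the codebook.

Let $m_N\le1$ be the MMSE function of $\boldsymbol x$, as in Lemma 1. The decoder transfer function $\phi_{\mathcal C}$ is the limit of $m_N$ as $N\to\infty$. It is non-increasing. At a jump we assign it the left limit, which is the pessimistic value and changes no integral.

**Assumption 2 (Coded SE).** The limit $\phi_{\mathcal C}$ exists, and OAMP with posterior-mean decoding is described by
$$v_t=\phi_{\mathcal C}(\rho_t),\qquad\rho_{t+1}=\eta(v_t),\tag{13}$$
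where $v_t$ is the large-system MSE of the decoder at iteration $t$.

### A. Curve Matching Principle

The design condition of [1] is
$$\phi_{\mathcal C}(\rho)<\phi^*(\rho),\qquad0<\rho<snr.\tag{14}$$
We impose it only on the open interval, since $\phi^*(snr)=0$.

**Lemma 3 (Vanishing MSE).** *If (14) holds, then $\phi_{\mathcal C}=0$ on $[snr,\infty)$, and $v_t\to0$ in (13) from any $\rho_0\ge0$.*

*Proof.* The function $\phi_{\mathcal C}$ is non-increasing, and $\phi_{\mathcal C}(\rho)<\eta^{-1}(\rho)\to0$ as $\rho\uparrow snr$. This proves the first claim.

The map $h=\eta\circ\phi_{\mathcal C}$ is left-continuous and takes values in $(0,snr]$. It fixes $snr$, and (14) gives $h(\rho)>\rho$ on $(0,snr)$. Hence $(\rho_t)_{t\ge1}$ is non-decreasing. Its limit is a fixed point of $h$ and so equals $snr$. Therefore $v_t\le\eta^{-1}(\rho_t)\to0$. ∎

### B. Achievable Rate and Capacity Optimality of OAMP

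For a code satisfying (14), the achievable rate in [1] is
$$R_{\rm OAMP}=\int_0^\infty\phi_{\mathcal C}(\rho)\,d\rho.\tag{15}$$
The next lemma relates this area to the codebook size, so that the rate lemma of [1], [15] need not be quoted.

**Lemma 4 (Rate and Area).** *If (14) holds, then $\liminf_NR_N\ge R_{\rm OAMP}$. Moreover, $R_N\to R_{\rm OAMP}$ in each of the following cases:*

1. *$P_X$ has finite support;*
2. *the optimal block error probability $\varepsilon_N$ on the channel $\sqrt\rho\,\boldsymbol x+\boldsymbol z$ tends to $0$ for some fixed $\rho\ge snr$.*

*Proof.* For $\rho\ge snr$, Lemma 1 gives
$$R_N=\int_0^\rho m_N(r)\,dr+\tfrac1NH(\boldsymbol x\mid\sqrt\rho\,\boldsymbol x+\boldsymbol z).$$
By bounded convergence and Lemma 3, the integral tends to $R_{\rm OAMP}$. The entropy term is nonnegative, which proves the first claim.

In case 1, the entropy term is at most the single-symbol entropy $H(x\mid\sqrt\rho\,x+z)$. This bound does not depend on $N$ and tends to $0$ as $\rho\to\infty$.

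In case 2, Fano's inequality bounds the entropy term by $\varepsilon_NR_N+(\log2)/N$. Thus $(1-\varepsilon_N)R_N\le R_{\rm OAMP}+o(1)$. ∎

In [1], vanishing MSE and vanishing block error probability are treated as the same notion of error-free recovery. Under that convention, case 2 always applies.

**Theorem 2 (Capacity Optimality).** *Let Assumptions 1 and 2 hold. For every code satisfying (14), the large-system MSE of OAMP tends to zero with the iterations, and*
$$C^{\rm Rep}_{\rm LUIS}-R_{\rm OAMP}=\int_0^{snr}\big(\phi^*(\rho)-\phi_{\mathcal C}(\rho)\big)\,d\rho.\tag{16}$$
*Consequently, along any sequence of such codes with $\phi_{\mathcal C}\to\phi^*$ almost everywhere on $[0,snr]$,*
$$R_{\rm OAMP}\to C^{\rm Rep}_{\rm LUIS}.$$

*Proof.* By Lemma 3, the MSE tends to zero and the integral in (15) stops at $snr$. Subtracting (15) from (10) gives (16). The integrand in (16) lies in $[0,1]$, so bounded convergence gives the limit. ∎

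## VI. Examples

The following cases can be checked in closed form.

**Gaussian signaling.** Here $\phi_{\mathcal S}(\rho)=1/(1+\rho)$, so (8) forces $s^*=1$ and Assumption 1 holds. The first two terms of (12) cancel. What remains is the Gaussian capacity $\mathrm E\log(1+snr\,\lambda)$.

For instance, take $snr=1$ and $\lambda$ uniform on $\{0,2\}$. Then $\eta^{-1}(\rho)=\frac{1-\rho}{\rho(2-\rho)}$ and $\rho^*=\frac12$. The two parts of the area are $\log\frac32$ and $\frac12\log\frac43$. They add up to $\frac12\log3$, as required.

**Independent Gaussian matrix entries.** Here $\mathcal R(-u)=1/(1+\beta u)$ [17]. On $(0,snr]$, the matched curve is
$$\phi^*(\rho)=\min\big\{\phi_{\mathcal S}(\rho),\ \beta^{-1}(\rho^{-1}-snr^{-1})\big\}.$$
Under Assumption 1, its area is $I(x;\sqrt{\rho^*}x+z)+\beta^{-1}\log(1+\beta\,snr\,v^*)-\rho^*v^*$. This is the setting studied for AMP in [10].

**Constant spectrum.** If $\lambda\equiv1$, then $\mathcal R\equiv1$ and $\rho^*=snr$. Formula (5) reduces to $I(x;\sqrt{snr}\,x+z)$. With $\phi^*=\phi_{\mathcal S}$ on $[0,snr)$, the identity (10) is just Lemma 1.

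## VII. Conclusion

When the fixed point is unique, the replica formula is the area under the matched curve, computed partly along the SNR axis and partly along the MSE axis. With a valid coded SE, this gives the capacity optimality theorem of [1] for arbitrary signal distributions. As in [1], the coded SE and the availability of matched codes are hypotheses. The limit is the true constrained capacity whenever the replica prediction is correct.

## References

[1] L. Liu, S. Liang, and L. Ping, "Capacity optimality of OAMP in coded large unitarily invariant systems," arXiv:2206.11680, 2022.

[2] L. Liu, S. Liang, and L. Ping, full version of [1], arXiv:2108.08503.

[3] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci. USA*, vol. 106, 2009.

[4] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017; arXiv:1602.06509.

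[5] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] K. Takeuchi, "Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[7] K. Takeda, S. Uda, and Y. Kabashima, "Analysis of CDMA systems that are characterized by eigenvalue spectrum," *Europhys. Lett.*, vol. 76, 2006.

[8] A. M. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] J. Barbier, N. Macris, A. Maillard, and F. Krzakala, "The mutual information in random linear estimation beyond i.i.d. matrices," arXiv:1802.08963.

[10] L. Liu, C. Liang, J. Ma, and L. Ping, "Capacity optimality of AMP in coded systems," arXiv:1901.09559.

[11] L. Liu, Y. Chi, S. Huang, and Z. Zhang, "Random multiplexing," arXiv:2512.24087.

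[12] J. Yang, W. Hu, Y. Song, S. Li, B. Çakmak, L. Liu, X. Wang, and G. Caire, "Achieving high shaping gain for MIMO-OFDM via per-layer random multiplexing with compression," arXiv:2612.50837.

[13] K. Takeuchi, "Orthogonal approximate message-passing for spatially coupled linear models," arXiv:2210.06019.

[14] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," arXiv:1710.04580.

[15] K. Bhattad and K. R. Narayanan, "An MSE based transfer chart to analyze iterative decoding schemes," arXiv:cs/0506058.

[16] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[17] A. M. Tulino and S. Verdú, *Random Matrix Theory and Wireless Communications*. Now Publishers, 2004.
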